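\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\len}{\mathit{len}}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Eenum}{E^{\mathrm{enum}}}
\newcommand{\Eopt}{E^{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximation Thresholds for Reservation Design of
Probabilistic Conditional Parallel DAG Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel real-time applications that tolerate occasional deadline misses can
be served by reservations that are smaller than their worst-case demand.
Ueter, G\"unzel, and Chen compute a budget for $m$ parallel reservation servers
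that bounds the probability of $k$ consecutive deadline misses of a
probabilistic conditional DAG task. Their algorithm enumerates all DAG
instances and thus takes exponential time. In this paper, we determine how
much budget is lost in polynomial time when the probability bound must not be
relaxed. If the conditional constructs are unnested and acyclically ordered,
the loss is a factor of exactly $(3m-1)/(m+1)$ for every $m\geq 2$. A
randomized algorithm comes arbitrarily close to this factor, and unless
$\mathrm{NP}=\mathrm{RP}$, no safe polynomial-time analysis of any scheduling
policy achieves a smaller one. With nested constructs the threshold is $m$.
\end{abstract}

\section{Introduction}

Real-time applications on multiprocessors are commonly described by directed
acyclic graphs (DAGs) of sequential subjobs. In domains such as perception
and control, the graph that a job executes depends on its input, which has led
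to the conditional DAG task model~\cite{Melani}. Provisioning such a task for
its worst combination of branches is wasteful if that combination is rare and
the application survives a few deadline misses.

Ueter, G\"unzel, and Chen~\cite{UGC} therefore attach probabilities to the
branches and serve each task by $m$ reservation servers. For each $m$, their
optimization algorithm finds the smallest budget $\Eenum$ for which their
response-time analysis bounds the probability of $k$ consecutive deadline
misses by a given $\theta$. The required distribution is obtained by listing
all DAG instances, and $n$ binary branchings yield $2^n$ instances. Later work
identifies this enumeration as the obstacle to analyzing large
tasks~\cite{Gao}.

Sampling is the obvious substitute. It suffices if $\theta$ is not too small
and may be exceeded slightly. However, an estimate cannot tell on which side
of $\theta$ a nearby probability lies. A design procedure that has to
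guarantee the specified $\theta$ must then fall back on a larger budget.
Since the distribution is discrete, it is not clear that a moderate increase
resolves the doubt.

We aim to determine the increase that is necessary and sufficient. We call a
task \emph{flat} if its conditional constructs are unnested and acyclically
ordered. The branches of a flat task may have precedence constraints of their
own, as in the running example of~\cite{UGC}.

\noindent{\bf Contributions}:
The following statements are for fixed $k$ and $\theta\in(0,1)$. The lower
bounds assume $\mathrm{NP}\neq\mathrm{RP}$. The upper bounds assume that the
increased budget still fits into the replenishment period.
\begin{itemize}
\item In Section~\ref{sec:lower} we show for every $m\geq2$ that no
polynomial-time algorithm finds safe budgets for flat tasks within a factor
below
\[
\alpha_m:=\frac{3m-1}{m+1}
\]
of $\Eenum$. This holds for every response-time analysis and every policy
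that dispatches subjobs to the servers. One level of nesting raises the lower
bound to $m$.

\item In Section~\ref{sec:upper} we match both lower bounds up to a factor
$1+\eps$, using randomization in the flat case. If the constructs of a flat
task have a single entry and a single exit, the factor improves to $2-1/m$.
No constant below $2$ is possible for this class when $m$ is part of the
input.

\item In Section~\ref{sec:opt} we compare with the smallest budget that any
policy can use, for flat tasks without tardiness and $m\geq3$. Enumeration is
within a factor $2-1/m$ of this optimum. In polynomial time, the threshold for
budgets that pass the test of~\cite{UGC} is exactly $4-3/m$. For arbitrary
safe budgets it is at least $3$.
\end{itemize}
We are not aware of an earlier constant-factor guarantee for this design
problem, or of an earlier tight lower bound.

\section{Related Work}

Response-time bounds for DAG tasks go back to Graham's analysis of list
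scheduling~\cite{Graham}, which Melani et al.~\cite{Melani} extend to
conditional DAGs. Marchetti-Spaccamela et al.~\cite{Marchetti} prove hardness
results for the worst-case makespan of a conditional DAG under list
scheduling. These results concern the worst instance of a task, whereas the
budget in~\cite{UGC} is determined by a quantile.

Closest to our problem is the work of Gao et al.~\cite{Gao}. They avoid the
enumeration of~\cite{UGC} for unnested constructs with a single entry and exit
by examining the paths that can be longest. Their analysis is proved safe, and
its accuracy is assessed by experiments. Our results bound the worst-case
accuracy that any polynomial-time analysis can have.

For a fixed DAG with independent durations, Hagstrom~\cite{Hagstrom} shows
that evaluating the distribution of the longest path is \#P-hard. Related
hardness results for network reliability are due to Provan and
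Ball~\cite{ProvanBall}, and our Theorem~\ref{thm:structured} is a reduction of
this familiar kind. Approximations of the probability are known for
hierarchical plans~\cite{Cohen} and for bounded treewidth~\cite{Ando}.
Amarilli et al.~\cite{Amarilli} approximate path probabilities in DAGs by means
of the counting algorithm of Arenas et al.~\cite{Arenas}, and Feng et
al.~\cite{Feng} approximate two-terminal reliability in general graphs. These
algorithms allow an error in the probability, so they do not by themselves
approximate a quantile at a prescribed level.

We use several known techniques. Lemma~\ref{lem:count} adapts the encoding
of~\cite{Amarilli}. Lemma~\ref{lem:mass} is a canonical-path argument in the
sense of Jerrum and Sinclair~\cite{JerrumSinclair}. Ordering the steps of such
a path to respect a capacity, with a few heavy items treated separately,
appears in the work of Morris and Sinclair~\cite{MorrisSinclair} on knapsack
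solutions. Lemma~\ref{lem:cyclic} uses the rotation argument of the cycle
lemma~\cite{Dvoretzky}.

\section{Task and Problem Model}

Reservations isolate tasks from each other, so we consider a single sporadic
task. It has a relative deadline $D$, a minimal inter-arrival time $T\geq D$,
and a tardiness bound $\rho\geq0$, i.e., a job is aborted $\rho$ time units
after its deadline. All input numbers are rational and encoded in binary.

\subsection{Conditional DAGs}

The task is described by a DAG of $N$ \emph{subjobs} with nonnegative
execution times and by $n$ \emph{condition nodes}. Each condition node selects
one of its \emph{branches} with given probabilities, independently of all
other selections in this and in other jobs. Each subjob belongs to exactly one
branch. An unconditional subjob is modeled by a condition node with a single
branch. A condition node may be \emph{nested} in a branch of another one, in
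which case it is evaluated only if that branch is selected.

A job executes the \emph{instance} induced by the subjobs of the selected
branches. The other subjobs are dropped with their edges. The volume $\vol$ of
an instance is its total execution time, and its length $\len$ is the largest
total execution time of a directed path. We assume that every instance has
positive volume. Let $t_0$ be the smallest positive execution time and $C$ the
sum of all execution times.

\begin{definition}[Flat and Structured Tasks]
A task is \emph{flat} if no condition node is nested and the condition nodes
are numbered $1,\dots,n$ such that every edge either lies within one branch or
leads from a branch of some $i$ to a branch of some $j>i$. A flat task is
\emph{structured} if its branches are nonempty and, for all $i<j$, either all
or none of the possible edges from the subjobs of $i$ to those of $j$ exist.
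\end{definition}

The task in Fig.~1 of~\cite{UGC} is flat. Unnested constructs with a single
entry and exit, as in~\cite{Gao}, become structured when transitive edges are
added. A fixed DAG with independent discrete execution times is structured as
well.

\subsection{Reservations and Deadline Misses}

The task is served by $m$ servers with a common period $P$. Each server
supplies its \emph{budget} $E\in(0,P]$ at arbitrary times within every period.
Job releases need not be aligned with the periods. The deadline-miss
constraint is given by an integer $k\geq1$ and by $\theta\in(0,1)$.

\begin{definition}[Safe Budget]
A budget is \emph{safe} if some dispatching policy ensures, for all legal
release and supply patterns, that the first $k$ jobs all miss their deadlines
with probability at most $\theta$. The policy may preempt and migrate subjobs
and may know the instance of a job at its release. The infimum of the safe
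budgets is $\Eopt$.
\end{definition}

For an instance we define the two workloads
\[
W:=\vol+(m-1)\len,\qquad L:=\max\{\vol,\;m\cdot\len\}.
\]
They satisfy
\begin{equation}\label{eq:basic}
t_0\leq\vol\leq L\leq W\leq\min\{(2-\tfrac1m)L,\;m\cdot\vol\}.
\end{equation}
As in the periodic resource model~\cite{ShinLee}, a server needs at most
\[
g_E(s):=\left(\lceil s/E\rceil+1\right)(P-E)+s
\]
time units to supply $s>0$ units of service. This function increases in $s$.

\begin{definition}[Certified Budget]
A budget $E$ is \emph{certified} if
$\Prb\big(g_E(W/m+\rho)>D\big)^k\leq\theta$. The smallest certified budget is
$\Eenum$.
\end{definition}

This is the test of~\cite{UGC}, and $\Eenum$ is the budget that their
Algorithm~1 computes for $m$ servers. Every certified budget is
safe~\cite[Corollary~1 and Section~V-A]{UGC}. Indeed, under list scheduling
earlier jobs take at most $m\rho$ units of service from a job, and at most
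$(m-1)\len$ further units stay unused. Hence a job with $g_E(W/m+\rho)\leq D$
meets its deadline regardless of the other jobs.

\begin{definition}[Approximation]\label{def:approx}
For $c\geq 1$, a \emph{$c$-approximation} is a randomized polynomial-time
algorithm that, on every input with $c\Eenum\leq P$, returns a safe budget
$E\leq c\Eenum$ with probability at least $2/3$.
\end{definition}

The returned budget need not be certified. Lower bounds for
$c$-approximations therefore also cover all analyses that are more precise
than the one in~\cite{UGC}.

\subsection{Budgets and Quantiles}

For a function $F$ of the random instance, let
\[
Q_F:=\min\{t~|~\Prb(F>t)^k\leq\theta\}.
\]
Since $F$ takes finitely many values, $\Prb(F\geq Q_F)^k>\theta$. Let $e(s)$ be
the smallest $E\in(0,P]$ with $g_E(s)\leq D$. Such an $E$ exists exactly if
$s\leq D$, and we set $e(s)=\infty$ otherwise. The function $e$ is
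nondecreasing.

\begin{lemma}\label{lem:quantile}
We have $\Eenum=e(Q_W/m+\rho)$ and $\Eopt\geq e(Q_L/m)$.
\end{lemma}

\begin{IEEEproof}
If $g_E(Q_W/m+\rho)\leq D$, then $g_E(W/m+\rho)>D$ implies $W>Q_W$, and $E$ is
certified. Otherwise $W\geq Q_W$ implies $g_E(W/m+\rho)>D$, and $E$ is not
certified.

For the second claim, release the first $k$ jobs so far apart that no period
meets two of their scheduling windows, each $E$ time units after the start of
a period. In that period all servers run during the first $E$ time units. In
the following periods up to the deadline they run during the last $E$ time
units. Each server then needs exactly $g_E(s)$ time units to supply $s$. As
the servers run simultaneously, a job needs
$s\geq\max\{\vol/m,\len\}=L/m$. If $g_E(Q_L/m)>D$, all $k$ jobs thus miss
their deadlines with probability at least $\Prb(L\geq Q_L)^k>\theta$.
\end{IEEEproof}

\begin{lemma}\label{lem:budget}
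Let $0<s\leq D$.
\begin{enumerate}
\item[(a)] The value $e(s)$ is computable in polynomial time.
\item[(b)] If $c\geq1$ and $c\cdot e(s)\leq P$, then $e(cs)\leq c\cdot e(s)$.
\item[(c)] If $D=JP$ for an integer $J\geq2$ and $s\leq D-P$, then
$s/J\leq e(s)\leq s/(J-1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) For $E\leq P$, we have $g_E(s)\leq D$ if and only if
\[
E\geq\max\{s/j,\;P-(D-s)/(j+1)\}
\]
for some integer $j\geq1$. The first term decreases in $j$ and the second does
not. At $j=\lceil D/P\rceil$ the second term lies between the first and $P$.
Hence binary search finds the best $j$.

(b) Since $(\lceil s/E\rceil+1)E\geq s$, we have
\[
g_{cE}(cs)=g_E(s)-(c-1)\big((\lceil s/E\rceil+1)E-s\big)\leq g_E(s).
\]

(c) The lower bound follows from $g_E(s)\geq sP/E$. For $E=s/(J-1)\leq P$ we
obtain $g_E(s)=JP-E\leq D$.
\end{IEEEproof}

\section{Lower Bounds for Reservation Design}\label{sec:lower}

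Throughout this section, $k$ and $\theta$ are arbitrary but fixed, and
$p:=\theta^{1/k}$. We use the standard fact that
$\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$. It
suffices to consider rational factors $c$. We first remove the reservation
parameters from the problem.

\begin{lemma}\label{lem:transfer}
Suppose that the tasks with conditional DAGs from some class admit a
$c$-approximation, and let $c'>c$. Then for such DAGs a number $X$ with
$Q_L\leq X\leq c'Q_W$ can be computed in polynomial time with probability at
least $2/3$.
\end{lemma}

\begin{IEEEproof}
Choose an integer $J\geq2$ with $c(J+1)/(J-1)\leq c'$. Set $\rho=t_0/(mJ)$,
$P=c(C+\rho)$, and $D=T=JP$. Since $Q_W/m\leq C$, Lemmas~\ref{lem:quantile}
and~\ref{lem:budget}(c) give $c\Eenum\leq P$. By the same lemmas, a successful
run returns a budget $E$ with
\[
\frac{Q_L}{mJ}\leq E\leq c\,\frac{Q_W/m+\rho}{J-1}.
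\]
As $m\rho\leq Q_W/J$, the number $X=mJE$ is as claimed.
\end{IEEEproof}

\subsection{Breakable Chains}

Let $\varphi$ be a formula in conjunctive normal form with $\nu$ variables and
$\mu$ clauses of three literals each. We construct a workload that is always
sequential if $\varphi$ is unsatisfiable, and occasionally parallel otherwise.

\begin{definition}[Link]
A \emph{link} from a subjob $\sigma$ to a subjob $\sigma'$ consists of
$\nu+3\mu$ condition nodes. Each selects one of two subjobs of execution time
zero with probability $1/2$. The node of variable $i$ selects $v_i^0$ or
$v_i^1$. The node of a literal occurrence $o$ selects $\mathit{claim}_o$ or
$\mathit{pass}_o$. The edges are
\begin{itemize}
\item $\sigma\to v_i^b$ for all $i,b$, and $\mathit{claim}_o\to\sigma'$ for all
$o$,
\item $v_i^b\to\mathit{claim}_o$ if $o$ is a literal of variable $i$ that is
false under the value $b$, and
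\item $\sigma\to\mathit{pass}_{o_1}\to\mathit{pass}_{o_2}\to
\mathit{pass}_{o_3}\to\sigma'$ for each clause $(o_1,o_2,o_3)$.
\end{itemize}
The link is \emph{broken} in an instance that has no path from $\sigma$ to
$\sigma'$.
\end{definition}

\begin{definition}[Chain]
For an integer $K\geq2$, a \emph{chain of volume $a$} consists of $K$
unconditional subjobs of execution time $a/K$, called \emph{anchors}, and a
separate link from each anchor to the next.
\end{definition}

\begin{lemma}\label{lem:link}
If $\varphi$ is unsatisfiable, a link is never broken. If $\varphi$ is
satisfiable, it is broken with probability at least $2^{-(\nu+3\mu)}$.
\end{lemma}

\begin{IEEEproof}
The selected subjobs $v_i^b$ define a truth assignment. A path from $\sigma$
to $\sigma'$ runs either through the claim of a false literal or through all
three passes of a clause. Thus the link is broken if and only if every clause
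contains a claimed literal and all claimed literals are true. A selection with
this property exists if and only if $\varphi$ is satisfiable.
\end{IEEEproof}

We use at most two chains. If $\varphi$ is satisfiable, all their links are
broken simultaneously with probability at least $\eta:=2^{-2K(\nu+3\mu)}$. Let
$\gamma\in(0,1)$ be a rational number with
\begin{equation}\label{eq:gamma}
\gamma(1-\eta)\leq p<\gamma.
\end{equation}
These numbers fill an interval of length at least $\min\{p\eta,1-p\}$, so
bisection finds one in polynomial time.

\subsection{Flat Tasks}

The conditional DAG $G(a,w)$ consists of two chains of volume $a$ and one more
condition node, the \emph{gate}. With probability $\gamma$ the gate is
\emph{on} and selects a subjob of execution time $w$. This subjob succeeds the
last anchor of the first chain and precedes the first anchor of the second
chain. Otherwise the gate is \emph{off} and selects an isolated subjob of
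execution time zero. Numbering the condition nodes from the first anchor to
the last, with the variables first in each link, shows that $G(a,w)$ is flat.

\begin{table}[tb]
\centering
\begin{tabular}{l l c c}
\textbf{gate} & \textbf{links} & \textbf{volume} & \textbf{length}\\
off & arbitrary & $2m$ & $\leq m$\\
on & all broken & $3m-1$ & $\leq m-1+2m/K$\\
on & none broken & $3m-1$ & $3m-1$
\end{tabular}
\vspace{0.8em}
\caption{Instances of the conditional DAG $G(m,m-1)$.}
\label{tab:cases}
\end{table}

\begin{theorem}[Flat Lower Bound]\label{thm:flat}
Let $m\geq2$ be fixed and $c<\alpha_m$. Unless $\mathrm{NP}=\mathrm{RP}$, there
is no $c$-approximation for flat tasks. This holds even if every condition
node has at most two branches and every branch is a single subjob.
\end{theorem}

\begin{IEEEproof}
Consider $G(m,m-1)$ and the cases in Table~\ref{tab:cases}. If the gate is off,
every path stays in one chain. If all links are broken, a path contains at
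most the gate subjob and two anchors, apart from subjobs of execution time
zero. Since
\[
2m+(m-1)m=m(m+1)=(3m-1)+(m-1)^2,
\]
both of the first two rows have $W\leq m(m+1+2m/K)$.

If $\varphi$ is satisfiable, an instance falls outside these two rows with
probability at most $\gamma(1-\eta)\leq p$. Hence
\begin{equation}\label{eq:yes}
Q_W\leq m(m+1+2m/K).
\end{equation}
If $\varphi$ is unsatisfiable, the third row has probability $\gamma>p$, and
$Q_L\geq m(3m-1)$.

Choose $c'\in(c,\alpha_m)$ and a constant $K$ with $c'(m+1+2m/K)<3m-1$. The
number $X$ from Lemma~\ref{lem:transfer} is then below $m(3m-1)$ if and only if
$\varphi$ is satisfiable. This puts 3-SAT in BPP.
\end{IEEEproof}

The execution times of zero are only a convenience. Adding a small $\zeta>0$ to
every execution time raises $W$ by at most $mN\zeta$ and does not lower $L$.
The exponentially small margin in Eq.~\eqref{eq:gamma}, in contrast, cannot be
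made inverse polynomial, because sampling would detect it.

The next statement shows that the difficulty remains if the designer may
change the number of servers and their period.

\begin{cor}
Let $m\geq2$ and $\eps>0$ be fixed. It is NP-hard to distinguish flat tasks
with $\Eenum/P\leq1/\alpha_m+\eps$ on $m$ servers from flat tasks that violate
the deadline-miss constraint on any number of dedicated processors.
\end{cor}

\begin{IEEEproof}
Use $G(m,m-1)$ with $D=T=3m-1-1/K$, $P=D/K$, and $\rho=1/K$. If $\varphi$ is
unsatisfiable, each job has $\len>D$ with probability $\gamma$, and
$\gamma^k>\theta$. Otherwise, for large $K$, Eq.~\eqref{eq:yes} and
Lemma~\ref{lem:budget}(c) give
\[
\frac{\Eenum}{P}\leq\frac{m+1+(2m+1)/K}{D-P},
\]
which tends to $1/\alpha_m$ as $K$ grows.
\end{IEEEproof}

\subsection{Nested and Structured Tasks}

\begin{theorem}[Nested Lower Bound]\label{thm:nested}
Let $m\geq2$ be fixed and $c<m$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no
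$c$-approximation for tasks with one level of nesting.
\end{theorem}

\begin{IEEEproof}
Let one condition node select an entire chain of volume $1$ with probability
$\gamma$, and a single subjob of execution time $1/K$ otherwise. In the latter
case, and whenever all links are broken, $W\leq1+(m-1)/K$. By
Eq.~\eqref{eq:gamma}, $Q_W\leq1+(m-1)/K$ if $\varphi$ is satisfiable. If it is
not, then $\len=1$ with probability $\gamma$, so $Q_L\geq m$. For large $K$,
Lemma~\ref{lem:transfer} separates the two cases.
\end{IEEEproof}

A structured task cannot contain a link. For this class we use that counting
the independent sets of a bipartite graph is \#P-complete~\cite{ProvanBall}.

\begin{theorem}[Structured Lower Bound]\label{thm:structured}
Let $c<2$ be a constant and let $m$ be part of the input. Unless
$\mathrm{NP}=\mathrm{RP}$, there is no $c$-approximation for structured tasks.
\end{theorem}

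\begin{IEEEproof}
Take a bipartite graph on $\nu$ vertices and direct its edges from one side to
the other. Give each vertex the execution time $1$ with probability $\lambda$
and $0$ otherwise. Add an isolated vertex with execution time $2$ with
probability $q$ and $1$ otherwise. This is a structured task with
$\len\in\{1,2\}$ and $\vol\leq\nu+2$.

Let $I(\lambda)$ be the probability that the original vertices of execution
time $1$ form an independent set. It is an integer polynomial of degree at
most $\nu$, and $\Prb(\len=2)=1-(1-q)I(\lambda)$. For
$0<\lambda\leq\theta/\nu$ we have $I(\lambda)\geq1-\theta\geq1-p$. Hence
\[
q^*:=1-(1-p)/I(\lambda)\in[0,p],
\]
and $\Prb(\len=2)\leq p$ holds if and only if $q\leq q^*$. If $q\leq q^*$, then
$Q_W\leq m+\nu+1$. Otherwise $Q_L\geq2m$.

Choose $c'\in(c,2)$ and $m>c'(\nu+1)/(2-c')$. By Lemma~\ref{lem:transfer} and
majority voting, we can test $q\leq q^*$ with exponentially small error
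probability. Bisection yields $q^*$, and thus $I(\lambda)=(1-p)/(1-q^*)$, to any
polynomial number of bits. If $\lambda$ has denominator $d$, then
$I(\lambda)$ is a multiple of $d^{-\nu}$, so we obtain it exactly.
Interpolation from $\nu+1$ values of $\lambda$ gives $2^\nu I(1/2)$, the number
of independent sets. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{IEEEproof}

\section{Reservation Design without Enumeration}\label{sec:upper}

In this section we match the lower bounds. We split the probability that the
workload exceeds a value $u$ into a part that is computed exactly and a
remainder that is estimated. We then show that the workloads between $u$ and
$\alpha_m u$ carry enough probability to absorb the estimation error.

\subsection{Switching between Instances}

Consider a flat task. We identify an instance with the vector
$x=(x_1,\dots,x_n)$ of its selected branches. The values $\vol(x_j)$,
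$\len(x_j)$, and $W(x_j)$ refer to the subgraph induced by the branch $x_j$.
For $F\in\{W,L\}$, the \emph{local workload} $\widetilde F(x)$ is obtained by
replacing $\len(x)$ with $\max_j\len(x_j)$ in the definition of $F$. Thus
\begin{equation}\label{eq:local}
m\cdot\max_j\len(x_j)\leq\widetilde F(x)\leq F(x).
\end{equation}
For instances $x,y$ and $S\subseteq\{1,\dots,n\}$, the \emph{hybrid} $z^S$
agrees with $x$ on $S$ and with $y$ elsewhere.

\begin{definition}[Switching Property]\label{def:switch}
A flat task has the \emph{$(F,\alpha)$-switching property} if $W\leq\alpha F$
for all instances and there is a family $\mathcal S$ of at most $(n+1)^5$ index
sets with the following property. For all $u>0$ and all instances $x,y$ with
$F(y)\leq u$ and $\widetilde F(x)\leq u<F(x)$, some $S\in\mathcal S$ satisfies
$F(z^S)>u$ and $W(z^S)\leq\alpha u$.
\end{definition}

To find such a hybrid, we turn $y$ into $x$ one branch at a time. The next
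lemma identifies three kinds of steps that cannot jump from a workload of at
most $u$ to one above $\alpha_m u$.

\begin{lemma}\label{lem:step}
Let $\widetilde W(x)\leq u$ and $W(z)\leq u$, and let $z'$ arise from $z$ by
replacing $z_j$ with $x_j$. Suppose that
\begin{enumerate}
\item[(a)] $W(x_j)\leq\frac{m-1}{m+1}u$, or
\item[(b)] $\vol(x_j)\leq\vol(z_j)$, or
\item[(c)] $\vol(z')\leq\vol(x)$.
\end{enumerate}
Then $W(z')\leq\alpha_m u$. If the task is structured, then
$W(z')\leq(2-1/m)u$.
\end{lemma}

\begin{IEEEproof}
A longest path of $z'$ consists of a part before condition node $j$, a part
inside $x_j$, and a part after $j$, each possibly empty. Let $w$ be the length
of the middle part, and let $a\geq b$ be the lengths of the outer parts in
sorted order. The outer parts are disjoint paths of $z$ that avoid $z_j$.
Hence $\len(z)\geq a\geq(a+b)/2$ and $\vol(z)\geq a+b+\vol(z_j)$, which gives
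\begin{equation}\label{eq:outer}
\tfrac{m+1}{2}(a+b)+\vol(z_j)\leq W(z)\leq u.
\end{equation}
From $\len(z')=a+b+w\leq\len(z)+b+w$ we obtain
\begin{equation}\label{eq:jump}
W(z')\leq u+\vol(x_j)-\vol(z_j)+(m-1)(b+w).
\end{equation}
Moreover, $w\leq\len(x_j)\leq\vol(x_j)$, and $mw\leq u$ by
Eq.~\eqref{eq:local}. Note that $\alpha_m=1+2\frac{m-1}{m+1}$.

In case (a), $\vol(x_j)+(m-1)w\leq\frac{m-1}{m+1}u$, and
Eq.~\eqref{eq:outer} yields $b\leq u/(m+1)$. The claim follows from
Eq.~\eqref{eq:jump}.

In case (b), $w\leq\vol(z_j)$, so Eq.~\eqref{eq:outer} yields
$(m+1)b+w\leq u$. Adding $mw\leq u$ gives $b+w\leq2u/(m+1)$. Again the claim
follows from Eq.~\eqref{eq:jump}.

In case (c), $\vol(z')+(m-1)w\leq\widetilde W(x)\leq u$. Therefore
\begin{equation}\label{eq:casec}
W(z')\leq u+(m-1)(a+b),
\end{equation}
and $a+b\leq2u/(m+1)$ by Eq.~\eqref{eq:outer}.

In a structured task, a nonempty middle part can be replaced by any subjob of
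$z_j$. The outer parts then lie on a common path of $z$, so
$a+b\leq\len(z)\leq u/m$. This settles case (c) by Eq.~\eqref{eq:casec}. It
also shows that Eq.~\eqref{eq:jump} holds without $b$. The right-hand side then
exceeds $u$ by at most $\frac{m-1}{m+1}u$ in case (a), and by at most
$(m-1)w\leq\frac{m-1}{m}u$ in case (b).
\end{IEEEproof}

\begin{lemma}\label{lem:order}
Flat tasks have the $(W,\alpha_m)$-switching property. Structured tasks have
the $(W,2-1/m)$-switching property.
\end{lemma}

\begin{IEEEproof}
For $m=1$ we have $\widetilde W=W$ and there is nothing to show, so let
$m\geq2$. Let $\mathcal S$ consist of the sets $\{1,\dots,i\}\setminus H$ with
$0\leq i\leq n$ and $|H|\leq4$. There are at most $(n+1)^5$ such sets.

Let $u,x,y$ be as in Definition~\ref{def:switch}. Call an index $j$
\emph{heavy} if $W(x_j)>\frac{m-1}{m+1}u$, and suppose that there are
$\kappa\geq1$ heavy indices. The value $\widetilde W(x)$ is at least $W(x_j)$
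for one heavy index plus the volumes of the other heavy branches. Since
$\vol(x_i)\geq W(x_i)/m$ for every $i$, we obtain
\[
u\geq\widetilde W(x)>\frac{m-1}{m+1}\Big(1+\frac{\kappa-1}{m}\Big)u.
\]
Thus $\kappa-1<2m/(m-1)\leq4$, i.e., at most four indices are heavy.

Starting from $y$, switch the branches to those of $x$ in three phases:
\begin{enumerate}
\item the indices that are not heavy, in increasing order,
\item the heavy indices with $\vol(x_j)\leq\vol(y_j)$,
\item the remaining heavy indices.
\end{enumerate}
The set of switched indices always belongs to $\mathcal S$. The steps of the
first two phases satisfy conditions (a) and (b) of Lemma~\ref{lem:step},
respectively. In the third phase, a hybrid differs from $x$ only at indices
with $\vol(y_j)<\vol(x_j)$, so condition (c) holds. Since $W(y)\leq u<W(x)$,
there is a first hybrid with $W>u$. Lemma~\ref{lem:step} bounds its workload as
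required.
\end{IEEEproof}

\begin{lemma}\label{lem:mass}
The $(F,\alpha)$-switching property implies, for all $u>0$,
\begin{multline*}
\Prb(F\leq u)\cdot\Prb(\widetilde F\leq u<F)\\
\leq(n+1)^5\big(\Prb(F>u)-\Prb(W>\alpha u)\big).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
Draw $x$ and $y$ independently. The left-hand side is the probability that
they satisfy the premise of Definition~\ref{def:switch}. For each fixed $S$,
the hybrid $z^S$ is distributed like a random instance, because the selections
are independent. A union bound over $\mathcal S$ bounds the left-hand side by
$(n+1)^5\,\Prb(F>u,\,W\leq\alpha u)$. Finally, $W>\alpha u$ implies $F>u$.
\end{IEEEproof}

\subsection{Calculation of the Probabilities}

We use the following result of Arenas et al.~\cite{Arenas}. Given a
nondeterministic finite automaton, a word length in unary, and $\xi\in(0,1)$,
the number of accepted words of that length can be estimated with relative
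error $\xi$ and success probability $3/4$ in time polynomial in the input size
and $1/\xi$. Taking the median of $O(\log(1/\beta))$ runs reduces the failure
probability to $\beta$.

\begin{lemma}\label{lem:count}
Let all execution times of a flat task be multiples of $h>0$, let
$F\in\{W,L\}$, and let $r=\Prb(\widetilde F\leq u<F)$. In time polynomial in
the input size, $u/(mh)$, $1/\xi$, and $\log(1/\beta)$, we can compute
$\Prb(\widetilde F>u)$ exactly, as well as a number $\hat r$ that lies in
$[(1-\xi)r,\,r]$ with probability at least $1-\beta$.
\end{lemma}

\begin{IEEEproof}
By Eq.~\eqref{eq:local}, a branch of length above $u/m$ does not occur in an
instance with $\widetilde F\leq u$, so we only follow the other branches. All
volumes and path lengths are then multiples of $h$ of size at most $Nu/m$.
Dynamic programming over $j=1,\dots,n$ gives the probability of each pair of
accumulated volume and largest branch length. This yields
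$\Prb(\widetilde F\leq u)$ and its complement.

To estimate $r$, write the branch probabilities of condition node $j$ with a
common denominator $d_j$. Partition $\{0,\dots,d_j-1\}$ into one interval per
branch, whose size is the numerator of that branch. A word consists of $n$
blocks, where block $j$ is a binary number with $\lceil\log_2d_j\rceil+1$ bits.

Between two blocks, the automaton stores the index $j$, the pair above, and the
last subjob and length of a guessed path, which is initially empty. At block
$j$ it guesses a branch and verifies the guess by comparing the block bitwise
with the two ends of the interval. It updates the pair and either keeps the
path or extends it inside the branch. For each new last subjob only the
longest extension is needed, and these extensions can be precomputed. The
automaton accepts if $\widetilde F\leq u$ and if $F$, evaluated with the
guessed length in place of $\len$, exceeds $u$.

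This automaton has polynomial size. Since the task is flat, every path visits
the branches in increasing order, so some run finds a longest path. Hence
exactly $r\prod_jd_j$ words are accepted. We estimate this number with
relative error $\xi/2$ and divide by $(1+\xi/2)\prod_jd_j$.
\end{IEEEproof}

\subsection{Optimization of the Budget}

\begin{algorithm}[tb]
\caption{Budget Calculation for Flat Tasks}\label{alg:main}
\begin{algorithmic}[1]
\Require flat task, $m$, $P$, $k$, $\theta$, $F$, $\alpha$, $\eps\in(0,1]$
\State $\delta\gets(1-\theta)/(4k)$, \ $\xi\gets\delta/(n+1)^5$
\For{$t=t_0,(1+\eps)t_0,(1+\eps)^2t_0,\dots$ up to $2mC$}
\State $u\gets(1+\eps)t$, \ $h\gets\eps t/(mN)$
\State round the original execution times up to multiples of $h$, and mark the
rounded workloads by a prime
\State estimate $r=\Prb(\widetilde F'\leq u<F')$ by $\hat r$
(Lemma~\ref{lem:count})
\State $B\gets\Prb(\widetilde F'>u)+\hat r$
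\If{$B^k\leq\theta$} \Return $e(\alpha u/m+\rho)$ \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} increases $u$ until an underestimate of the
probability of exceeding $u$ satisfies the constraint. It then provisions for
the workload $\alpha u$.

\begin{lemma}\label{lem:alg}
Suppose that all rounded tasks in Algorithm~\ref{alg:main} have the
$(F,\alpha)$-switching property. With probability at least $1-\beta$, the
algorithm stops at a value $u$ with
\[
Q_W\leq\alpha u\leq\alpha(1+\eps)^2Q_F.
\]
Its running time is polynomial in the input size, $1/\eps$, $k/(1-\theta)$,
and $\log(1/\beta)$.
\end{lemma}

\begin{IEEEproof}
There are $O(\eps^{-1}\log(2mC/t_0))$ iterations, and $u/(mh)\leq2N/\eps$ in
each of them. We divide the failure probability $\beta$ evenly among the
iterations. The running time follows from Lemma~\ref{lem:count}, and we may
assume that all estimates are accurate. Then
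\begin{equation}\label{eq:B}
\Prb(F'>u)-\xi r\leq B\leq\Prb(F'>u).
\end{equation}

Rounding gives $W\leq W'$ and $F'\leq F+mNh=F+\eps t$. Thus
$B\leq\Prb(F>t)$, and the algorithm stops no later than at the first
$t\geq Q_F$. As $t_0\leq Q_F\leq mC$, this $t$ is in the range of the loop and
is at most $(1+\eps)Q_F$. Hence $u\leq(1+\eps)^2Q_F$.

Now consider the iteration in which the algorithm stops. If
$\Prb(F'\leq u)<\delta$, then Eq.~\eqref{eq:B} gives $B>1-2\delta$, and so
$B^k>1-2k\delta>\theta$, which is a contradiction. Therefore
$\Prb(F'\leq u)\geq\delta$, and Lemma~\ref{lem:mass} yields
\[
\xi r\leq\Prb(F'>u)-\Prb(W'>\alpha u).
\]
Together with Eq.~\eqref{eq:B} we obtain
$\Prb(W>\alpha u)\leq\Prb(W'>\alpha u)\leq B$. Since $B^k\leq\theta$, this
proves $Q_W\leq\alpha u$.
\end{IEEEproof}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $\alpha=\alpha_m$ for flat tasks, $\alpha=2-1/m$ for structured tasks, and
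$\alpha=m$ for arbitrary tasks. Let $\eps\in(0,1]$ and
$c=(1+\eps)^2\alpha$. If $c\Eenum\leq P$, then a certified budget
$E\leq c\Eenum$ can be computed with probability at least $1-\beta$, in time
polynomial in the input size, $1/\eps$, $k/(1-\theta)$, and $\log(1/\beta)$.
The algorithm for arbitrary tasks is deterministic.
\end{theorem}

\begin{IEEEproof}
Rounding keeps a task flat or structured. For these classes,
Lemmas~\ref{lem:order} and~\ref{lem:alg} with $F=W$ give
$Q_W\leq\alpha u\leq cQ_W$.

For an arbitrary task we run the same loop with $h=\eps t/N$ and
$B=\Prb(\vol'>u)$. This value is computed exactly from the innermost condition
nodes outwards. We convolve the volume distributions within a branch, mix them
at each condition node, and merge all volumes above $u$. Since
$\Prb(\vol>u)\leq B\leq\Prb(\vol>t)$, the loop stops with
$Q_{\vol}\leq u\leq(1+\eps)^2Q_{\vol}$. By Eq.~\eqref{eq:basic}, we again have
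$Q_W\leq\alpha u\leq cQ_W$.

In all cases $E=e(\alpha u/m+\rho)$ is at most $e(c(Q_W/m+\rho))$, which is at
most $c\Eenum$ by Lemmas~\ref{lem:quantile} and~\ref{lem:budget}(b). The budget
is certified because $g_E(Q_W/m+\rho)\leq g_E(\alpha u/m+\rho)\leq D$.
\end{IEEEproof}

The running time does not depend on $1/\theta$ other than through the encoding
of $\theta$, so very small deadline-miss probabilities are covered. Together
with Theorems~\ref{thm:flat} and~\ref{thm:nested}, this establishes the
thresholds $\alpha_m$ and $m$.

\section{Comparison with the Optimal Budget}\label{sec:opt}

We now compare with $\Eopt$ instead of $\Eenum$. We let $\rho=0$, so that the
test makes no allowance for late jobs. By Eq.~\eqref{eq:basic} and
Lemmas~\ref{lem:quantile} and~\ref{lem:budget}(b), enumeration inherits
Graham's guarantee $\Eenum\leq(2-1/m)\Eopt$, provided that the right-hand side
is at most $P$. Multiplying by $\alpha_m$ gives a factor that tends to $6$.
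Applying Algorithm~\ref{alg:main} to $L$ does better.

\begin{lemma}\label{lem:cyclic}
Flat tasks have the $(L,4-3/m)$-switching property.
\end{lemma}

\begin{IEEEproof}
The inequality $W\leq(4-3/m)L$ follows from Eq.~\eqref{eq:basic}. Let
$\mathcal S$ consist of the at most $n^2$ nonempty cyclic intervals of
$\{1,\dots,n\}$, and let $u,x,y$ be as in Definition~\ref{def:switch}.

Put $\Delta_j=\vol(x_j)-\vol(y_j)$ and let $\bar\Delta$ be the mean of these
values. Switch the branches in cyclic order, starting after an index $i$ that
maximizes $\sum_{j\leq i}(\Delta_j-\bar\Delta)$. The terms
$\Delta_j-\bar\Delta$ sum to zero, so all their partial sums in this order are
nonpositive. After $\ell\leq n$ steps the volume is therefore at most
\[
\vol(y)+\ell\bar\Delta\leq\max\{\vol(x),\vol(y)\}\leq u.
\]
Let $z'$ be the first hybrid with $L(z')>u$, let $z$ be its predecessor, and
let $j$ be the switched index. Splitting a longest path of $z'$ into three
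parts as in Lemma~\ref{lem:step} gives
$\len(z')\leq2\len(z)+\len(x_j)\leq3u/m$. Hence
$W(z')\leq u+3(m-1)u/m=(4-3/m)u$.
\end{IEEEproof}

\begin{theorem}[Threshold against the Optimum]\label{thm:opt}
Fix $m\geq3$, $k$, and $\theta$. Consider flat tasks with $\rho=0$, and replace
$\Eenum$ by $\Eopt$ in Definition~\ref{def:approx}.
\begin{enumerate}
\item[(a)] For every $c>4-3/m$ there is a $c$-approximation that returns
certified budgets.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no $c$-approximation with
$c<4-3/m$ returns certified budgets, and no $c$-approximation with $c<3$
exists at all.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Run Algorithm~\ref{alg:main} with $F=L$, $\alpha=4-3/m$, and
$(1+\eps)^2\alpha\leq c$. Lemmas~\ref{lem:alg} and~\ref{lem:cyclic} give
$Q_W\leq\alpha u\leq cQ_L$. By Lemmas~\ref{lem:quantile}
and~\ref{lem:budget}(b), the returned budget is certified and at most
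$c\cdot e(Q_L/m)\leq c\Eopt$.

(b) Add $m-3$ isolated unconditional subjobs of execution time $1$ to
$G(1,1)$. Let $P=cm$ and $D=T=KP$ with $K\geq3$. Every scheduling window
contains at least $K-1$ full periods. Since $\vol\leq m$, the budget $m/(K-1)$
lets a single server finish every job. Hence $c\Eopt\leq P$.

Let $\varphi$ be unsatisfiable. With probability $\gamma>p$ we have $\vol=m$
and $\len=3$, so $Q_W\geq4m-3$ and $Q_L\geq3m$. By Lemmas~\ref{lem:quantile}
and~\ref{lem:budget}(c), every certified budget has $KE\geq4-3/m$, and every
safe budget has $KE\geq3$.

Let $\varphi$ be satisfiable. In a broken link, the subjobs that are reachable
from $\sigma$ are the variable subjobs and some of the passes. No edge of the
link leaves the set formed by these subjobs and $\sigma$. No edge of the link
enters it either, since each variable subjob and each pass has only one
possible predecessor. Thus a broken link also disconnects $\sigma$ from
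$\sigma'$ when directions are ignored.

If the gate is off or all links are broken, the instance therefore splits into
$m$ parts with no edges between them. These are the component of the gate
subjob, the remainders of the two chains, and the $m-3$ added subjobs. Each
part has volume at most $1+2/K$. We execute each part on its own server and
drop all other jobs, which occur with probability at most
$\gamma(1-\eta)\leq p$. This shows $\Eopt\leq(1+2/K)/(K-1)$. A
$c$-approximation thus returns a budget with $KE\leq c(K+2)/(K-1)$. For large
$K$, either of the excluded algorithms decides whether $\varphi$ is
satisfiable.
\end{IEEEproof}

\section{Conclusion and Future Work}

In this paper we determined the cost of replacing the enumeration
of~\cite{UGC} by a polynomial-time procedure that keeps the specified bound on
consecutive deadline misses. Unless $\mathrm{NP}=\mathrm{RP}$, the
approximation threshold for the budget is $(3m-1)/(m+1)$ for flat tasks and
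$m$ for nested tasks. Neither a sharper response-time analysis nor a better
dispatching policy lowers these factors.

Three questions remain open. For structured tasks, our bounds meet only as $m$
grows. For nested constructs with a single entry and exit, we know no upper
bound better than $m$, and Theorem~\ref{thm:nested} does not apply. For
arbitrary safe budgets measured against $\Eopt$, Theorem~\ref{thm:opt} leaves a
gap between $3$ and $4-3/m$ when $m\geq4$. In addition, the running time of
Algorithm~\ref{alg:main} is a polynomial of high degree, and we have not
attempted to make it practical.

\end{document}
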